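# Monotone interpolators for the median and lower quantiles of the gamma distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyon rewrote the median of the gamma distribution with shape parameter $\alpha$ in terms of three functions $A$, $B$, and $C$, and proved that $A$ and $C$ stay between their limits at $0$ and $\infty$. Their monotonicity was left open. We prove that $A'<0$ and $C'>0$ for all $\alpha>0$, and that $B$ has exactly one critical point, a maximum. Versions of $A$ and $C$ can be defined for every quantile, and we show that each keeps its monotonicity exactly when the level of the quantile is at most $\frac12$. This extends the bounds given by $C$, with best possible numerators, to all those quantiles.

## 1 Introduction

Let $P(\alpha,y)$ be the distribution function of the standard gamma distribution with shape $\alpha>0$, and let $\nu(\alpha)$ be its median. Chen and Rubin (1986) showed that $\alpha-\frac13<\nu<\alpha$, and Berg and Pedersen (2006, 2008) that $0<\nu'<1$ and $\nu''>0$. Berg and Pedersen (2006) also showed that $\nu\sim e^{-\gamma}2^{-1/\alpha}$ as $\alpha\to0$, where $\gamma$ is Euler's constant.

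To cover small and large $\alpha$ with one formula, Lyon (2021, 2026b) defined $A$, $B$, and $C$ by
$$
\nu(\alpha)=\frac{A(\alpha)+\alpha}{2^{1/\alpha}}=\frac{B(\alpha)}{2^{1/\alpha}-1}=\frac{C(\alpha)}{2^{1/\alpha}-1-c/\alpha^2},\qquad c=\Big(\frac{\log2}2-\frac13\Big)\log 2\approx0.0091774 .
$$
These are his Forms A, B, and C. Each function starts from $e^{-\gamma}$ at $\alpha=0$. The limit at infinity is $\log2-\frac13$ for $A$, and $\log 2$ for $B$ and $C$. Theorems 1 and 2 of Lyon (2026b), the first going back to Lyon (2023), state that
$$
\log2-\tfrac13<A(\alpha)<e^{-\gamma},\qquad e^{-\gamma}<C(\alpha)<\log 2\qquad(\alpha>0). \tag{1}
$$
Lyon (2021, 2023) conjectured that $A$ is decreasing. Lyon (2026b) records that conjecture as open, observes numerically that $C$ increases and that $B$ rises and then falls, and explains why the bounds used there give neither monotonicity.

Here we prove all three statements (Theorem 1). The proof does not use (1), which becomes a corollary. We then find all quantile levels at which the statements for $A$ and $C$ persist (Theorem 2).

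For large $\alpha$ we start from an integral identity of Berg and Pedersen (2006), whose kernel goes back to Watson (1929). The main additional step is to trap that kernel between two exponential curves, by means of a polynomial differential equation. For small $\alpha$ we differentiate the incomplete gamma series, which Lyon used for bounds on $\nu$ itself. To pass to other quantiles, we determine the signs of mixed derivatives in the shape and the level.

Section 2 states the bounds on the slope of the median, which are proved in the appendices. Section 3 applies them to the three forms, Section 4 treats other quantiles, and Section 5 collects the results.

## 2 The slope at the two ends

**Notation.** Throughout, $x=1/\alpha$ and $L=\log2$. Put
$$
R=2^x\nu=A+\alpha,\qquad \varphi=\log\frac{\alpha}{\nu},\qquad w=\alpha\varphi,\qquad \Phi=\frac{d\varphi}{dx}.
$$
These functions are real analytic, by the implicit function theorem. Primes on $\nu$, $R$, $A$, $B$, and $C$ are derivatives in $\alpha$. From the definitions,
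$$
\frac{\nu'}{\nu}=x+x^2\Phi=Lx^2+\frac{R'}R,\qquad R'=e^{x(L-w)}\big(1-x(L-\Phi)\big). \tag{2}
$$

**Large $\alpha$.** The first lemma is proved in Appendix A. It uses the function
$$
\ell(x)=\frac13+\frac{8x(9+x)}{15(9+2x)^2}+\frac{x}{81}+\frac{x^2}{1100}.
$$

**Lemma 1.** *For $0<x\le3$, we have $\frac13+\frac{x}{45}<w<0.45$ and*
$$
\ell(x)<\Phi<L-\frac{1-e^{-x(L-w)}}{x}. \tag{3}
$$
*Moreover, $\Phi\to\frac13$ as $x\to0$, and $d\Phi/dx>0.045$ for $0<x\le\frac23$.*

**Small $\alpha$.** The second lemma is proved in Appendix B.

**Lemma 2.** *For $x\ge3$, we have $R'<0.98$ and $R'/R>0.61+0.34\,x^22^{-x}$.*

**Numerical steps.** Each decimal inequality below comes from evaluating an explicit expression. No numerically computed median is used. The proofs have not been machine-checked.

## 3 Shapes of the three forms

**Theorem 1.** *For all $\alpha>0$, $A'(\alpha)<0$ and $C'(\alpha)>0$. There is an $\alpha_B>\frac32$ such that $B'>0$ on $(0,\alpha_B)$ and $B'<0$ on $(\alpha_B,\infty)$.*

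*Proof.* *Form A.* Since $A'=R'-1$, we need $R'<1$. For $x\le3$ this follows from (2) and the upper bound in (3). For $x\ge 3$ it is part of Lemma 2.

*Form C, $\alpha\le\frac13$.* Here $C=RD$, where $D=1-2^{-x}(1+cx^2)$. We have $dD/dx=2^{-x}(L-2cx+Lcx^2)>0$, so $D\ge1-(1+9c)/8>0.864$. With $u=x-3\ge0$,
$$
\frac{L-2cx+Lcx^2}{0.864}<0.81+0.03u+0.01u^2 .
$$
Lemma 2 therefore gives
$$
\begin{aligned}
2^x\,\frac{C'}C&>0.61\cdot2^x-x^2(0.47+0.03u+0.01u^2)\\
&=4.88\cdot2^u-(4.23+3.09u+0.74u^2+0.09u^3+0.01u^4).
\end{aligned}
$$
This is positive, because $4.88\cdot2^u\ge4.88+3.38u+1.17u^2+0.27u^3+0.04u^4$.

*Form C, $\alpha\ge\frac13$.* Write $C=Le^{-\varphi}q(x)$, where
$$
q(x)=\frac{2^x-1-cx^2}{Lx}=\sum_{n\ge0}q_nx^n,\qquad q_0=1,\quad q_1=\frac13,\quad q_n=\frac{L^n}{(n+1)!}\quad(n\ge2).
$$
Then $C'/C=x^2\big(\Phi-q'(x)/q(x)\big)$. By (3), it suffices to show that
$$
\frac{q'(x)}{q(x)}<\frac13+\frac{x}{20+x}<\ell(x)\qquad(0<x\le3). \tag{4}
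$$
For the first inequality, expand $(20+4x)q-(60+3x)q'=\sum k_nx^n$. We find
$$
k_0=0,\qquad k_1=\tfrac{29}3-20L^2>0.057,\qquad k_2=\tfrac43+\tfrac73L^2-\tfrac{15}2L^3>-0.044,
$$
and, for $n\ge3$,
$$
k_n=\frac{L^{n-1}}{(n+1)!}\Big[(4-3L)n+20L+4-60L^2+\frac{60L^2}{n+2}\Big].
$$
The bracket increases for $n\ge3$ and exceeds $0.56$ at $n=3$. So these coefficients are positive, and $k_3>0.011$. Hence $\sum k_nx^n>x\big(0.011(x-2)^2+0.013\big)>0$.

The second inequality says that
$$
\frac{8(9+x)}{15(9+2x)^2}+\frac1{81}+\frac{x}{1100}-\frac1{20+x}>0 .
$$
On $[0,3]$ the first term has derivative $-8(27+2x)/\big(15(9+2x)^3\big)<-0.005$, and the other terms together have derivative below $0.0035$. So the minimum is at $x=3$. There $\frac{32}{1125}+\frac1{81}+\frac3{1100}>0.04351>\frac1{23}$.

*Form B, $\alpha\le\frac25$.* We have $C=B\big(1-cx^2/(2^x-1)\big)$. For $x\ge\frac52$, $Lx/(1-2^{-x})>2$, so $x^2/(2^x-1)$ decreases in $x$. Thus $B'/B>C'/C>0$.

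*Form B, $\alpha\ge\frac25$.* Here we use $B'/B=x^2(\Phi-\beta)$, where
$$
\beta(x)=\frac{L}{1-2^{-x}}-\frac1x=\frac L2+\sum_{n\ge1}\frac{2L^2x}{L^2x^2+4\pi^2n^2}.
$$
The series gives $\beta'(x)\le L^2/12<0.041$ and $\beta(x)\le L/2+L^2x/12$.

The function $\ell$ is concave on $[0,3]$, since $\ell''=\frac1{550}-\frac{1296}{5(9+2x)^4}<0$. At $x=\frac23$ and $\frac52$ it exceeds $0.3741$ and $0.4481$, while $L/2+L^2x/12$ is below $0.3733$ and $0.4467$. So $\Phi>\beta$ on $[\frac23,\frac52]$.

On $(0,\frac23]$, Lemma 1 shows that $\Phi-\beta$ increases strictly from $\frac13-\frac L2<0$. It therefore has exactly one zero, $1/\alpha_B<\frac23$. ∎

**Ideal interpolators.** Lyon's ideal interpolators $g^*$ are $A$, $B$, and $C$ after the affine changes that make their limits $0$ and $1$. By Theorem 1, those of Forms A and C are increasing bijections from $(0,\infty)$ onto $(0,1)$, which implies (1). Since $B(1)=B(\infty)=\log2$, the theorem also shows that $B-\log2$ has the sign of $\alpha-1$, which is Theorem 3 of Lyon (2026a).

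**A sharper upper bound.** Integrating the lower bound in (3) from $x=0$ gives
$$
\nu<\alpha\exp\Big(-\frac x3-\frac{4x^2}{15(9+2x)}-\frac{x^2}{162}-\frac{x^3}{3300}\Big)\qquad\big(\alpha\ge\tfrac13\big). \tag{5}
$$
By (4), this is below Form C's upper bound $\alpha/q(x)$ throughout that range. At $\alpha=1$ it exceeds the median by $0.25\%$, against $0.93\%$ for Form C.

## 4 Other quantiles

For $0<p<1$, let $\nu_p(\alpha)$ solve $P(\alpha,\nu_p)=p$, and put
$$
R_p=p^{-1/\alpha}\nu_p,\qquad A_p=R_p-\alpha,\qquad C_p=\nu_p\,\big(p^{-1/\alpha}-1-c/\alpha^2\big),
$$
with the same constant $c$. Pedersen (2023, Proposition 2.2) showed that $R_p\to e^{-\gamma}$ as $\alpha\to0$, so $A_p$ and $C_p$ have that limit too. Since $\nu_p\sim\alpha$ as $\alpha\to\infty$, $C_p\to\log(1/p)$ there.

**Theorem 2.** *If $0<p\le\frac12$, then $A_p'<0$ and $C_p'>0$ for all $\alpha>0$. If $\frac12<p<1$, then $A_p$ is not decreasing on $(0,\infty)$, and $C_p$ is not increasing on $(0,\infty)$.*

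The proof uses Lemmas 3 and 4 below, and the functions
$$
M(\alpha,y)=\sum_{n\ge0}\frac{y^n}{(\alpha+1)_n},\qquad U(\alpha,y)=-\frac{\partial_\alpha P}{y\,\partial_yP},\qquad Z=-y\,\partial_yU,
$$
where $(a)_n$ is the rising factorial. By DLMF (§8.5),
$$
P=\frac{y^\alpha e^{-y}M}{\Gamma(1+\alpha)},\qquad\text{so}\qquad y\,\partial_y\log P=\frac\alpha M. \tag{6}
$$
For $0<\tau<1$ we also put
$$
\kappa(\tau)=\frac{1-\tau+\tau\log\tau}{(1-\tau)^2}=\int_0^\infty\frac{dt}{(1+t)^2(1+\tau t)}.
$$
The integral shows that $\kappa$ is convex, decreasing, and greater than $\frac12$.

*Proof of Theorem 2.* Let $\lambda=\log(1/p)$, and evaluate $M$, $U$, and $Z$ at $y=\nu_p$. Implicit differentiation gives $\partial_\alpha\log\nu_p=U$ and, by (6), $\partial_\lambda\log\nu_p=-xM$. By Lemma 3,
$$
\frac{dU}{d\lambda}=xZM>x^2\,\kappa\Big(\frac{\nu_p}{1+\alpha+\nu_p}\Big)>\frac{x^2}2. \tag{7}
$$

*Form A, $p\le\frac12$.* We have
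$$
\partial_\lambda R_p=xR_p(1-M)=-\sum_{n\ge1}\frac{R_p\,\nu_p^n}{\alpha(\alpha+1)\cdots(\alpha+n)}.
$$
The series may be differentiated termwise in $\alpha$. The logarithmic derivative of its $n$th term is
$$
\Big(2U-\lambda x^2-\frac1\alpha-\frac1{\alpha+1}\Big)+\sum_{k=2}^n\Big(U-\frac1{\alpha+k}\Big).
$$
By (7), every parenthesis increases with $\lambda$.

At $\lambda=L$ we have $U=x+x^2\Phi$, and the first parenthesis equals $x^2\big(2\Phi-L+\frac1{1+x}\big)$. For $x\le3$ this is positive because $\Phi>\frac13$ and $\frac23+\frac14>L$. For $x\ge3$ it is positive because (2) and Lemma 2 give $\Phi>L-\alpha>L/2$. In both cases $U>1/\alpha$, so the other parentheses are positive as well.

Hence $\partial_\lambda\partial_\alpha R_p<0$ for $\lambda\ge L$. By Theorem 1, $A_p'\le A'<0$.

*Form C, $p\le\frac12$.* Put $T=\lambda x$, $\tau=e^{-T}$, and $\varepsilon=c/\lambda^2\le c/L^2<\frac1{50}$. Then $C_p=R_pD>0$, with $D$ as in Lemma 4, and
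$$
\partial_\lambda\log(e^{\lambda x}-1-cx^2)=\frac xD,\qquad\text{so}\qquad \partial_\lambda\partial_\alpha\log C_p=\frac{dU}{d\lambda}-x^2\frac{d}{dT}\frac TD .
$$
Since $R_p$ decreases in $\lambda$, (1) gives $R_p\le R<1+\alpha$. Thus $\nu_p/(1+\alpha)<\tau$, and (7) gives $dU/d\lambda>x^2\kappa\big(\tau/(1+\tau)\big)$. By Lemma 4 the mixed derivative is positive. Hence $C_p'/C_p\ge C'/C>0$.

*Both forms, $p>\frac12$.* By the central limit theorem, $\nu_p=\alpha+(z_p+o(1))\sqrt\alpha$ as $\alpha\to\infty$, with $z_p>0$. So $A_p\ge\nu_p-\alpha\to\infty$, and $C_p=\lambda\big(1+(z_p+o(1))\alpha^{-1/2}\big)$ approaches its limit from above. ∎

**Lemma 3.** *For all $\alpha,y>0$, $\ \alpha ZM>\kappa\big(y/(1+\alpha+y)\big)$.*

*Proof.* Let $\rho(u)=\int_0^1t^{\alpha-1}e^{-u(1-t)}\,dt$. It satisfies $u\rho'+(\alpha+u)\rho=1$, and both $\rho$ and $u\rho'$ are $O(1/u)$ at infinity. Put
$$
V(y)=\int_0^\infty\frac{\rho(u)}{u+y}\,du=\int_0^\infty\frac{\rho(yt)}{1+t}\,dt .
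$$
The second form gives $yV'=\int_0^\infty u\rho'(u)\,du/(u+y)$. Hence
$$
yV'+(\alpha-y)V=\int_0^\infty\Big(\frac1{u+y}-\rho(u)\Big)du=k-\log y,
$$
with $k$ independent of $y$. This is a case of the standard Stein equation for the gamma law, and can be written $(y^\alpha e^{-y}V)'=(k-\log y)y^{\alpha-1}e^{-y}$. Since $y^\alpha e^{-y}V$ vanishes at $0$ and $\infty$, we must have $k=\psi(\alpha)$, with $\psi$ the digamma function. So $y^\alpha e^{-y}V=-\Gamma(\alpha)\,\partial_\alpha P$, that is, $V=U$.

Jensen's inequality for the density $\alpha t^{\alpha-1}$ gives $\alpha\rho(u)\ge e^{-u/(1+\alpha)}$. With $\mu=y/(1+\alpha)$, differentiating the first form of $V$ now gives
$$
\alpha Z=\int_0^\infty\frac{\alpha\rho(yt)}{(1+t)^2}\,dt\ge\int_0^\infty\frac{e^{-\mu t}}{(1+t)^2}\,dt=1-\mu e^\mu E_1(\mu).
$$
The exponential integral satisfies $e^\mu E_1(\mu)<\log(1+1/\mu)$ (DLMF, 6.8.1), and $M>1+\mu$. Therefore
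$$
\alpha ZM>(1+\mu)\Big(1-\mu\log\Big(1+\frac1\mu\Big)\Big)=\kappa\Big(\frac\mu{1+\mu}\Big).\qquad∎
$$

**Lemma 4.** *Let $T>0$, $\tau=e^{-T}$, and $0<\varepsilon\le\frac1{50}$. Then $D=1-\tau(1+\varepsilon T^2)$ is positive, and $\frac{d}{dT}(T/D)<\kappa\big(\tau/(1+\tau)\big)$.*

*Proof.* Let $j=T^2/(e^T-1)$. Then $j<1$, and $Tj'=j\big(2-T/(1-\tau)\big)<1$. So $D=(1-\tau)(1-\varepsilon j)>0$, and
$$
\frac TD=\frac{T}{1-\tau}+X,\qquad X=\frac{\tau}{(1-\tau)^2}\cdot\frac{\varepsilon T^3}{1-\varepsilon j}.
$$
The derivative of $T/(1-\tau)$ is $\kappa(\tau)$. Put
$$
Y=T\coth\frac T2-2=\sum_{n\ge1}\frac{4T^2}{T^2+4\pi^2n^2}.
$$
This function increases, and $Y\ge T^2/6-T^4/360\ge0.14\,T^2$ for $T\le3$. Since $\kappa'(\tau)=-Y/(1-\tau)^2$, convexity gives
$$
\kappa\Big(\frac\tau{1+\tau}\Big)-\kappa(\tau)\ge\frac{\tau}{(1-\tau)^2}\cdot\frac{Y}{1+e^T}. \tag{8}
$$
It remains to show that $X'$ is less than the right side of (8). We have
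$$
\frac{TX'}X=1-Y+\frac{\varepsilon Tj'}{1-\varepsilon j}<1.03-Y .
$$
For $T\ge3$, $Y\ge1.26$, so $X'<0$. For $T<3$, we have $1.03-Y\le1.03(1-T^2/9)$ and
$$
(1+e^T)\Big(1-\frac{T^2}9\Big)\le1+\frac23e^T(3-T)\le1+\frac23e^2<6 .
$$
Since $\varepsilon/(1-\varepsilon j)\le\frac1{49}$, it follows that
$$
X'<\frac{\tau}{(1-\tau)^2}\cdot\frac{6.18\,T^2}{49(1+e^T)}.
$$
This suffices, because $6.18/49<0.14$. ∎

## 5 Summary

The ideal interpolators of Forms A and C increase strictly over all $\alpha>0$, and that of Form B has a single peak. The median is the highest quantile for which $A_p$ decreases throughout, and also the highest for which $C_p$ increases throughout. Taking limits in Theorem 2 gives, for all $\alpha>0$ and $0<p\le\frac12$,
$$
\boxed{\ \frac{e^{-\gamma}}{p^{-1/\alpha}-1-c/\alpha^2}<\nu_p(\alpha)<\frac{\log(1/p)}{p^{-1/\alpha}-1-c/\alpha^2}\ }
$$
and neither numerator can be replaced by a better constant. The case $p=\frac12$ is Theorem 2 of Lyon (2026b), whose upper bound is sharpened by (5) for $\alpha\ge\frac13$.

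## Appendix A. The slope bounds for large $\alpha$

Let $h(u)=e^{-u}-1+u$. For $t>0$, let $u_-<0<u_+$ be the two solutions of $h(u)=t$, and put
$$
a=\frac1{1-e^{-u_+}},\qquad b=\frac1{e^{-u_-}-1},\qquad \xi=a-b,\qquad s(t)=3\xi-2 .
$$
We use three facts from Berg and Pedersen (2006, Propositions 3.1, 3.2, and 3.5), whose $\xi$ has its argument shifted by 1:

- The function $s$ is analytic on $[0,\infty)$ and increases from $0$ to $1$, with $s'(0)=\frac8{45}$ and $s''(0)=-\frac{16}{945}$.
- The function $w$ increases with $x$.
- For all $x>0$,
$$
\int_0^\varphi e^{-h(u)/x}\,du=\int_0^\infty e^{-t/x}\,\frac{2+s(t)}6\,dt. \tag{9}
$$

We also use two elementary bounds:
$$
\frac{z^2}{2(1+z/6)^2}\le h(z)\le\frac{z^2}{2(1+z/3)}\qquad(z\ge0). \tag{10}
$$
The first holds because $(6+z)^2-(36-24z+7z^2-z^3)e^z$ vanishes at $0$ together with two derivatives, and has third derivative $(2z^2+z^3)e^z$. The second holds because $(6-4z+z^2)e^z-6-2z$ vanishes at $0$ together with its derivative, and has second derivative $z^2e^z$. The bounds on $s$ that we need are in Lemma 5, after the main proof.

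*Proof of Lemma 1.* Let $0<x\le3$, and put $G(u)=h(xu)/x$. Then $G'=1-e^{-xu}=x(u-G)$, and $G\le xu^2/2$ for $u\ge0$. Rescaling (9), and also its derivative in $x$, gives
$$
\int_0^we^{-G}\,du=\theta,\qquad e^{-G(w)}\Phi+\int_0^wGe^{-G}\,du=\Theta, \tag{11}
$$
where
$$
\theta=\frac13+\frac16\int_0^\infty e^{-t}s(xt)\,dt,\qquad \Theta=\frac13+\frac16\int_0^\infty te^{-t}s(xt)\,dt .
$$
Let $K=(10+x)/\big(6(5+x)^2\big)$ and $\Theta_1=\frac13+xK$. Integrating the bounds of Lemma 5 gives
$$
\frac13+\frac{4x}{15(9+2x)}<\theta<\frac13+\frac{x}{6(5+x)},\qquad
\frac13+\frac{8x(9+x)}{15(9+2x)^2}<\Theta<\Theta_1. \tag{12}
$$
In particular, $\frac13+\frac{4x}{225}<\theta<0.4$ and $\frac13+\frac{32x}{1125}<\Theta<\Theta_1<0.435$.

*A comparison point.* Put $v=\frac13+\frac x{45}\le\frac25$ and $I=\int_0^vG\,du$. The function $1/v+x/6$ is convex in $x$ and equals $3$ at $x=0$ and $x=3$, so it is at most $3$. Also
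$$
\frac2{v^2}+\frac{2x}{3v}=\frac{35}2+\frac{25(x-3)^2}{2(15+x)^2}.
$$
With $z=xv$, we have $I=\big(z^2/2-h(z)\big)/x^2$. So (10) gives
$$
\frac x{18}\le G(v)\le\frac{2x}{35},\qquad \frac v3\,G(v)\le I\le\Big(\frac v3+\frac{xv^2}{36}\Big)G(v). \tag{13}
$$

*Bounds on $w$.* By (13),
$$
\int_0^ve^{-G}\,du\le v-\Big(1-\frac{G(v)}2\Big)I\le v-\frac{32}{35}\cdot\frac x{162}<v-\frac x{225}<\theta .
$$
On the other hand, $\int_0^{0.45}e^{-G}\,du\ge0.45-\frac12(0.45)^3>0.4>\theta$. By (11), $v<w<0.45$.

*Lower bound on $\Phi$.* Define $F(u)=e^{G(u)}\big(\Theta-\int_0^uGe^{-G}\big)$. Then
$$
F'=G'F-G,\qquad F(0)=\Theta,\qquad F(w)=\Phi .
$$
For $0<u\le0.45$ we have $u(x+9)<6$, so (10) gives
$$
G'-3G=xu-(x+3)G\ge xu\Big(1-\frac{3u(x+3)}{6+2xu}\Big)>0 .
$$
Thus $\Theta G'-G>0$. Since $(F-\Theta)'=G'(F-\Theta)+\Theta G'-G$, it follows that $F\ge\Theta$ and $F'\ge\Theta G'-G>0$ on $(0,0.45]$. Hence, by (12) and (13),
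$$
\Phi>F(v)\ge\Theta+G(v)\Big(\Theta-\frac v3-\frac{x}{225}\Big)>\Theta+\frac x{18}\Big(\frac29+\frac{56x}{3375}\Big)>\ell(x).
$$
Also $\Theta\le\Phi\le e^{G(w)}\Theta$, so $\Phi\to\frac13$ as $x\to0$.

*Upper bound on $\Phi$.* Put $H(u)=u+G(L-u)$. The upper bound in (3) is the statement $F(w)<H(w)$.

On $[v,w]$ we have $F\le e^G\Theta<0.435\,e^{0.304}<0.6$ and $G'\le1-e^{-1.35}<\frac34$. Concavity of $G'$ gives $G\ge uG'/2\ge G'/6$. Hence
$$
F'\le\tfrac34\big(0.6-\tfrac16\big)=0.325<\frac e8\le e^{-x(L-u)}=H' .
$$
So it suffices to prove $F(v)<H(v)$.

Since $G(v)\le\frac6{35}$, we have $e^{G(v)}\le1+1.091\,G(v)$, and therefore
$$
F(v)\le e^{G(v)}\Theta-I\le\Theta_1+G(v)\Big(1.091\,\Theta_1-\frac v3\Big).
$$
The last parenthesis increases with $x$, because $d\Theta_1/dx=\frac1{15}(1+x/5)^{-3}>\frac1{135}$. At $x=3$ it is below $0.3413$. By (13),
$$
F(v)<\tfrac13+xK+0.01951\,x. \tag{14}
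$$
For $H(v)$ we use
$$
\frac1{L-v}+\frac x6<\frac{5(5+x)}{\sqrt{8(10+x)}}=(1.92K)^{-1/2}.
$$
The left side is convex in $x$ and the right side is concave, so it is enough to check the ends. The two sides are separated by $2.79$ at $x=0$, and by $3.92$ at $x=3$. Now (10) gives $G(L-v)>0.96\,xK$. Since $K\le\frac1{15}$,
$$
H(v)>\tfrac13+xK+\Big(\frac1{45}-\frac{0.04}{15}\Big)x>\tfrac13+xK+0.01955\,x .
$$
With (14), this proves $F(v)<H(v)$.

*Derivative of $\Phi$, $x\le\frac23$.* Let $W(u)=\partial_xF(u)$. Since $F'(w)>0$ and $w$ increases with $x$, we have $d\Phi/dx\ge W(w)$. Lemma 5 gives $s'(t)>\frac29e^{-t/5}-\frac2{45}$, so
$$
W(0)=\frac16\int_0^\infty t^2e^{-t}s'(xt)\,dt>\frac2{27}\Big(\frac{15}{17}\Big)^3-\frac2{135}>0.036 .
$$
Using $F>\frac13$, $e^{-xu}\ge1-\frac23u$, and $\partial_xG\le u^2/2$, we find
$$
W'-G'W=ue^{-xu}F-\partial_xG\ge u\Big(\frac13-\frac{13u}{18}\Big)\ge0\qquad(0\le u\le0.45).
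$$
So $W$ stays positive. Since $w>\frac13$,
$$
W(w)>0.036+\int_0^{1/3}u\Big(\frac13-\frac{13u}{18}\Big)du=0.036+\frac7{729}>0.045.\qquad∎
$$

**Lemma 5.** *For $t>0$, $\ \frac8{45}-\frac29s<s'<\frac15(1-s)$. Consequently,*
$$
\tfrac45\big(1-e^{-2t/9}\big)<s(t)<1-e^{-t/5}.
$$

*Proof.* Differentiating $h(u_\pm)=t$ gives $a'=a^2-a^3$ and $b'=-b^2-b^3$. Hence
$$
\xi'=\xi^2(1-\xi)-ab\,s,\qquad (ab)'=ab\,(\xi-\xi^2-2ab).
$$
With $\eta=9s'$, the first equation reads $27ab\,s=4-3s^2-s^3-\eta$. Differentiating it and eliminating $ab$ gives
$$
27s\,\eta'=(4-3s^2-s^3-\eta)(8-6s-3s^2+s^3-5\eta)-9s^2(2+s)\eta. \tag{15}
$$
We must show that $\eta+2s>\frac85$ and $\eta+\frac95s<\frac95$. Both hold for small $t>0$, by the values of $s'(0)$ and $s''(0)$. We rule out a first point of equality in each, using $0<s<1$.

*Lower bound.* Where $\eta=\frac85-2s$, (15) gives
$$
27(\eta+2s)'=\tfrac{96}5-40s+6s^2+25s^3-s^5 .
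$$
The tangent line to $s^3$ at $\frac23$ gives $25s^3-s^5\ge24s^3\ge32s-\frac{128}9$. So the right side is at least $\frac{224}{45}-8s+6s^2>0$. A positive derivative is impossible at a first point of equality.

*Upper bound.* Where $\eta=\frac95(1-s)$, (15) gives
$$
\frac{27s}{1-s}\Big(\eta+\frac95s\Big)'=\frac{81}{25}\,s(3-10s-5s^2)-(1-s)^3\Big(\frac{11}5+4s+s^2\Big).
$$
For $s\ge0.3$ both contributions are negative. For $s<0.3$ the first is at most $0.729$, and the subtracted term exceeds $0.7^3\cdot2.2>0.75$. So the derivative is negative, which again is impossible at a first point of equality.

Integrating the two differential inequalities from $s(0)=0$ gives the bounds on $s$. ∎

## Appendix B. The slope bounds for small $\alpha$

*Proof of Lemma 2.* Let $0<\alpha\le\frac13$, and put
$$
\Lambda(\alpha)=\frac{\log\Gamma(1+\alpha)}\alpha,\qquad E(\alpha,y)=\int_0^y\Big(1-\frac1{M(\alpha,t)}\Big)\frac{dt}t .
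$$
By (6), $\log P=\alpha(\log y-\Lambda-E)$. At the median this gives $\log R=\Lambda+E(\alpha,\nu)$. Differentiating with the help of (2), and solving for $R'/R$, we obtain
$$
\frac{R'}R=\Lambda'+(M-1)(Lx^2+\Lambda')+M\,\partial_\alpha E, \tag{16}
$$
with $M$ and $\partial_\alpha E$ evaluated at $y=\nu$.

*Bounds on $E$ and $M$.* Comparing coefficients gives $M-1\le yM/(1+\alpha)$. Since $(\alpha+1)_i(\alpha+1)_j\le(\alpha+1)_{i+j}$, it also gives
$$
0<-\partial_\alpha M\le\frac1{(1+\alpha)^2}\sum_{n\ge1}\frac{ny^n}{(\alpha+1)_{n-1}}\le\frac{yM^2}{(1+\alpha)^2}.
$$
Hence
$$
0<E\le\frac y{1+\alpha},\qquad -\frac{y}{(1+\alpha)^2}\le\partial_\alpha E<0. \tag{17}
$$
The median increases with $\alpha$, so Lemma 1 at $x=3$ gives $\nu<\frac13e^{-1.2}<0.101$. Comparison with a geometric series of ratio $\nu/2$ then gives
$$
\frac\nu{1+\alpha}<M-1<\frac{1.054\,\nu}{1+\alpha}<0.11. \tag{18}
$$

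*Bounds on $\Lambda$.* Since $\Lambda=\int_0^1\psi(1+\alpha t)\,dt$, it is increasing and concave. The series $\Lambda'=\sum_{j\ge2}(-1)^j\zeta(j)\frac{j-1}j\alpha^{j-2}$ alternates with decreasing terms. Four terms at $\alpha=\frac13$, and three terms in general, give
$$
0.61<\Lambda'<0.823-0.801\alpha+0.812\alpha^2<1-\alpha .
$$
In particular, $\Lambda'(\frac14)<0.674$, and $e^\Lambda/(1+\alpha)$ is decreasing. We also need two standard values:
$$
0.712<e^{\Lambda(1/3)}=\Gamma(\tfrac43)^3<0.7121,\qquad e^{\Lambda(1/4)}=\Gamma(\tfrac54)^4<0.675 .
$$

*Lower bound.* We have $R/(1+\alpha)>e^\Lambda/(1+\alpha)>\frac34\cdot0.712=0.534$. By (16)–(18),
$$
\frac{R'}R>0.61+\frac{\nu}{1+\alpha}\,(Lx^2+0.61-1.11)>0.61+0.534\Big(L-\frac1{18}\Big)x^22^{-x}.
$$
The last coefficient exceeds $0.34$, as required. In particular, $R$ is increasing.

*Upper bound.* By (17), $R(\frac13)<0.7121\exp(0.75\cdot0.101)<0.77$. Hence $\nu(\frac14)<0.77/16$, and $R(\frac14)<0.675\exp(0.8\cdot0.77/16)<0.71$. By (16)–(18),
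$$
R'<R\Big(\Lambda'+\frac{1.054\,R}{1+\alpha}\,2^{-x}(Lx^2+\Lambda')\Big).
$$
The function $x^22^{-x}$ decreases for $x\ge3$. For $\frac14\le\alpha\le\frac13$ we therefore get
$$
R'<0.77\Big(0.674+1.054\cdot0.77\cdot0.8\cdot\frac{9L+0.674}8\Big)<0.96,
$$
and for $0<\alpha\le\frac14$,
$$
R'<0.71\Big(0.823+1.054\cdot0.71\cdot\frac{16L+0.823}{16}\Big)<0.98.\qquad∎
$$

## References

C. Berg and H. L. Pedersen. The Chen–Rubin conjecture in a continuous setting. *Methods and Applications of Analysis*, 13(1):63–88, 2006. Propositions numbered as in arXiv:math/0411282.

C. Berg and H. L. Pedersen. Convexity of the median in the gamma distribution. *Arkiv för Matematik*, 46(1):1–6, 2008.

J. Chen and H. Rubin. Bounds for the difference between median and mean of gamma and Poisson distributions. *Statistics & Probability Letters*, 4(6):281–283, 1986.

DLMF. *NIST Digital Library of Mathematical Functions*. https://dlmf.nist.gov/.

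R. F. Lyon. On closed-form tight bounds and approximations for the median of a gamma distribution. *PLOS One*, 16(5):e0251626, 2021.

R. F. Lyon. Tight bounds for the median of a gamma distribution. *PLOS One*, 18(9):e0288601, 2023.

R. F. Lyon. On the median of the beta distribution in relation to the median of the gamma distribution. arXiv:2610.39202, 2026a.

R. F. Lyon. Analytic and optimized approximations to the median of the gamma distribution. arXiv:2611.14429, 2026b.

H. L. Pedersen. On the asymptotic behaviour of the quantiles in the gamma distribution. arXiv:2309.07234, 2023.

G. N. Watson. Theorems stated by Ramanujan (V): Approximations connected with $e^x$. *Proceedings of the London Mathematical Society* (2), 29:293–308, 1929.
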